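# The Exact Worst-Case Sensitivity of the Lasso to Superfluous Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding superfluous predictors can increase the loss of the Lasso even when an oracle chooses the regularization parameter. We determine how large the increase can be. For every fixed true model, we find the exact asymptotic value of the optimal loss under the least favorable set of standardized superfluous predictors. With one true predictor it is of order $(\log p/n)^{2/3}$, and its constant is a value of the logarithmic derivative of the Airy function. With two or more true predictors, even orthogonal ones, it is of order $(\log p/n)^{1/2}$. No symmetric convex penalty improves either rate, or the constant in the second, even if the oracle also chooses the penalty. We locate the correlation between superfluous and true predictors at which the deterioration changes from logarithmic to polynomial. We also give matching finite-sample bounds for arbitrary true models.

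**Keywords:** Lasso, oracle inequalities, optimal tuning, high-dimensional data, Airy function.

## 1. Introduction

The Lasso (Tibshirani, 1996) fits a linear regression by minimizing
$$
\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1, \tag{1.1}
$$
where $y\in\mathbb R^n$ is the response and $X$ is a deterministic $n\times p$ matrix. Analysts routinely offer it many more predictors than they expect to need. This paper determines the most that doing so can cost.

Let $y=\mu+\varepsilon$ with $\varepsilon\sim N(0,\sigma^2I)$, where $\mu$ is a combination of $p_0$ of the predictors with coefficient vector $\beta_0$. The loss of a solution $\hat\beta_\lambda$ of (1.1) is
$$
L_p(\lambda)=\|\mu-X\hat\beta_\lambda\|^2/n .
$$
Let $\lambda_p^*$ minimize this loss over $[0,\infty)$. This choice depends on both $\mu$ and $\varepsilon$, and no tuning rule can do better.

Two kinds of upper bound are available for standardized predictors. Under a restricted eigenvalue condition, the loss is at most of order $\sigma^2p_0\log(p)/n$ (Bickel, Ritov and Tsybakov, 2009). That condition involves every column, including the superfluous ones. Without it, the loss is at most of order $\sigma\|\beta_0\|_1\sqrt{\log(p)/n}$ (e.g., Rigollet and Tsybakov, 2011), and Bellec (2019) reduced the logarithm to essentially $\log(p/\sqrt n)$.

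Flynn, Hurvich and Simonoff (2017) observed that such inequalities need not describe how the loss changes with $p$. They proposed studying $L_p(\lambda_p^*)$ directly, and called its increase under the addition of superfluous predictors *deterioration*. For orthonormal predictors they proved that deterioration has positive probability, and they computed that probability when $p_0=1$. Their evidence on its typical size came from simulations.

Other work has shown that the loss can be large on particular designs. Candès and Plan (2009) gave an early example. Dalalyan, Hebiri and Lederer (2017) constructed a design and a mean with $p_0=2$ for which the loss is at least of order $n^{-1/2}$ at any $\lambda$. Zhang, Wainwright and Jordan (2017) obtained that order for local minima under coordinate-separable penalties, and Pathak and Ma (2024) proved that the oracle-tuned Lasso can be suboptimal for estimating coefficients. For general designs, Bellec (2018) and van de Geer (2018) gave lower bounds in terms of $\lambda$ and compatibility constants. Minimax lower bounds over $\ell_1$ balls use supports that grow with $n$, whereas for fixed $p_0$ best subset selection has loss $O(\log(p)/n)$ on every design (Raskutti, Wainwright and Yu, 2011).

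These results leave open how far superfluous predictors can raise the optimal loss of a *given* true model. We answer this question with asymptotic equalities. To our knowledge, the worst-case rate for one true predictor is new, as are the constants and the fact that every larger true model can be driven to the slow rate.

Section 2 states the results and Section 3 discusses them. The proofs are in the appendices.

## 2. Theoretical Results

Write $\mu=X_0\beta_0$, where $X_0$ is $n\times p_0$ and no entry of $\beta_0$ is zero. All predictors are standardized so that $\|x_j\|^2=n$, the matrix $\Sigma=X_0^TX_0/n$ is nonsingular, and there is no intercept. Let $\mathcal X_p$ be the set of designs obtained by appending $p-p_0$ standardized columns to $X_0$. The worst-case optimal loss is
$$
W_p=\sup_{X\in\mathcal X_p}\mathrm E\,L_p(\lambda_p^*).
$$
For comparison, taking $\lambda=0$ shows that $\mathrm E\,L_{p_0}(\lambda_{p_0}^*)\le\sigma^2p_0/n$. Define
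$$
\|b\|_\Sigma^2=b^T\Sigma b,\qquad v(b)=\|b\|_1^2-\|b\|_\Sigma^2 .
$$
By the triangle inequality $v(\beta_0)\geq0$, with equality exactly when $p_0=1$. With $\mathrm{Ai}$ denoting the Airy function, put
$$
\kappa=-2^{2/3}\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}=12^{1/3}\frac{\Gamma(2/3)}{\Gamma(1/3)}=1.157\ldots
$$
In asymptotic statements $\sigma$, $\Sigma$ and $\beta_0$ are fixed, $n\to\infty$, and $\log p=o(n)$. The symbol $\sim$ means that the ratio of the two sides tends to one.

**Theorem 2.1.**

*(a) If $p_0=1$ and $p/n^{1/3}\to\infty$, then*
$$
W_p\sim\kappa\left(\frac{2\sigma^2|\beta_0|\log(p/n^{1/3})}{n}\right)^{2/3}.
$$

*(b) If $p_0\ge2$ and $p/n^{1/2}\to\infty$, then*
$$
W_p\sim\left(\frac{2\sigma^2v(\beta_0)\log(p/n^{1/2})}{n}\right)^{1/2}.
$$

*In both cases, for each $\eta>0$ there are designs on which $L_p(\lambda_p^*)$ exceeds $1-\eta$ times the stated value with probability tending to one.*

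The upper bounds come from the following oracle inequality, which places no condition on the correlations. Theorem 2.1 shows that the constants in its two main terms cannot be reduced.

**Lemma 2.2.** *Let $1\le k\le p$ be an integer and let $\tau=\sigma\{\sqrt{2\log(ep/k)}+3\}/\sqrt n$. For every $X\in\mathcal X_p$,*
$$
\sqrt{\mathrm E\,L_p(\lambda_p^*)}\le\tau\sqrt k+\left[\kappa(\tau^2\|\beta_0\|_1)^{2/3}+\tau\sqrt{v(\beta_0)+2\sigma\|\beta_0\|_1/\sqrt n}+2\tau^2\right]^{1/2}.
$$

To see where the two rates come from, suppose that the superfluous predictors are noisy proxies for $\mu$. The Lasso can replace the true predictors by an average of those proxies that happen to align with $\varepsilon$. When $p_0\ge2$, the slack $v(\beta_0)$ allows this exchange at no cost in $\ell_1$ norm, so increasing $\lambda$ does not discourage it. When $p_0=1$ there is no slack. However, the cost of a proxy is quadratic in its angle to $\mu$, while the gain in fit is linear. Controlling the exchange then takes a very large $\lambda$, and the resulting bias produces the exponent $2/3$.

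One might hope to escape by changing the penalty. Call a convex function *symmetric* if it is invariant under permutations and sign changes of its arguments. The ridge, elastic net and sorted $\ell_1$ penalties are examples. Let $L_p^{\rm sym}$ be the infimum of the loss over all symmetric convex penalties and all minimizers of the corresponding penalized least squares function. The oracle now chooses the whole penalty after seeing $\mu$ and $y$. Put $W_p^{\rm sym}=\sup_{X\in\mathcal X_p}\mathrm E\,L_p^{\rm sym}$, so that $W_p^{\rm sym}\le W_p$.

**Theorem 2.3.** *Under the conditions of Theorem 2.1, $W_p^{\rm sym}\sim W_p$ if $p_0\ge2$, and $\liminf W_p^{\rm sym}/W_p\ge1/\kappa$ if $p_0=1$.*

We next ask how strongly the superfluous predictors must be related to the true ones. Let $P_0$ be the projection onto the column space of $X_0$. For fixed $R\in[0,1]$, define $W_p(R)$ as we defined $W_p$, but require each superfluous predictor to have multiple correlation $\|P_0x_j\|/\|x_j\|$ at most $R$. Put
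$$
R_0=\{\operatorname{sgn}(\beta_0)^T\Sigma^{-1}\operatorname{sgn}(\beta_0)\}^{-1/2},\qquad R_1=\|\beta_0\|_\Sigma/\|\beta_0\|_1 .
$$
By the Cauchy–Schwarz inequality $R_0\le R_1$. Both equal one if $p_0=1$, and otherwise $R_1<1$.

**Theorem 2.4.**

*(a) If $R<R_0$ and $p\to\infty$, then*
$$
W_p(R)\sim\frac{1-R^2}{(R_0-R)^2}\,\frac{2\sigma^2\log p}{n}.
$$

*(b) Let $p_0\ge2$ and $p/n^{1/2}\to\infty$. If $R\ge R_0$, then $\liminf W_p(R)/W_p>0$. If $R\ge R_1$, then $W_p(R)\sim W_p$.*

The inequality $R<R_0$ says that every design in the class satisfies the irrepresentable condition of Zhao and Yu (2006). That condition was introduced for variable selection. Over these classes it is also the exact boundary of the fast rate for prediction.

Our last result allows the true model to vary with $n$, and so covers weak coefficients and nearly collinear true predictors. For $\ell\ge1$ define
$$
U(\ell)=\min_{b\in\mathbb R^{p_0}}\left\{\|b-\beta_0\|_\Sigma^2+\left(\frac{\sigma^2v(b)\ell}{n}\right)^{1/2}+\left(\frac{\sigma^2\|b\|_\Sigma\,\ell}{n}\right)^{2/3}\right\}.
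$$
Let $\rho_*$ be the largest $\rho\in(0,\min(n,p)]$ such that $\sigma^2\rho/n\le U(\log(ep/\rho))$.

**Theorem 2.5.** *There are universal constants $c,C>0$ such that, for every true model, every $n$ and every $p>p_0$,*
$$
\frac{\sigma^2}{n}(c\rho_*-p_0)\le W_p\le C\frac{\sigma^2\rho_*}{n}.
$$

**Example.** Take $p=n$ and $p_0$ orthogonal true predictors with a common coefficient $\beta>0$. Then $R_0=R_1=p_0^{-1/2}$, and the theorems give the constant for every $R$.

| Superfluous predictors | Asymptotic value of $W_p(R)$ |
|---|---|
| $R=0$ | $2\sigma^2p_0\log(n)/n$ |
| $R<p_0^{-1/2}$ | $2\sigma^2p_0(1-R^2)(1-R\sqrt{p_0})^{-2}\log(n)/n$ |
| $R=1$, $p_0=1$ | $\kappa\{4\sigma^2\beta\log(n)/(3n)\}^{2/3}$ |
| $R\ge p_0^{-1/2}$, $p_0\ge2$ | $\sigma\beta\{p_0(p_0-1)\log(n)/n\}^{1/2}$ |

The first row is the familiar cost of soft thresholding (Donoho and Johnstone, 1994). The last row does not require large pairwise correlations. In the designs used to prove it, none exceeds $1/p_0+\eta+o(1)$ in absolute value, where $\eta>0$ is arbitrary.

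## 3. Discussion

For every fixed true model, superfluous predictors can inflate the best-case loss of the Lasso by a power of the sample size. Orthogonality of the true predictors does not prevent this, and neither does better tuning or another symmetric convex penalty. Best subset selection keeps the fast rate on the same designs, so the extra loss is not forced by the estimation problem.

The number of superfluous predictors matters less than their relation to the signal. Once $p$ is well above $n^{1/3}$ or $n^{1/2}$, it enters Theorem 2.1 only through a logarithm, whereas reaching the correlation $R_0$ changes the power of $n$. The harmful predictors are correlated with the response, which suggests that marginal screening would tend to retain them.

These are worst-case results for in-sample loss under Gaussian noise, and they do not say how often such designs arise. Two constants remain undetermined: that of $W_p(R)$ for $R_0\le R<R_1$, and that of $W_p^{\rm sym}$ for $p_0=1$. The corresponding question for two-stage procedures, such as least squares after the Lasso, is also left open.

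## Appendix A: Technical Results

Throughout the appendices we divide $y$ by $\sigma$ and each column by $\sqrt n$. Thus $\varepsilon\sim N(0,I)$, the columns have unit length, and $\mu=X_0\theta$ with $\theta=\sqrt n\beta_0/\sigma$. Put
$$
A=\|\theta\|_1,\qquad M=\|\mu\|,\qquad V=A^2-M^2 .
$$
For a fit $Xb$, write $h=Xb-\mu$ for its error and $r=\varepsilon-h$ for its residual. The rescaled optimal loss $\Lambda=nL_p(\lambda_p^*)/\sigma^2$ is the minimum of $\|h\|^2$ over the Lasso path. A vector $b$ is a Lasso solution at $\lambda$ exactly when
$$
|x_j^Tr|\le\lambda\ \text{ for all }j,\qquad x_j^Tr=\lambda\operatorname{sgn}(b_j)\ \text{ if }b_j\ne0. \tag{A.1}
$$
If a construction uses fewer than $p$ columns, we repeat superfluous columns, which changes no Lasso fit.

In the asymptotic arguments we put
$$
\ell=2\log(p/n^\alpha),\qquad T=n^\alpha\ell^{1-\alpha}.
$$
Here $\alpha=1/3$ if $p_0=1$ and $\alpha=1/2$ if $p_0\ge2$, except that $\alpha=0$ for Theorem 2.4(a). Then $\ell\to\infty$ and $T=o(n)$, and $T/\ell\to\infty$ when $\alpha>0$. Theorem 2.1 asserts that $\sup\mathrm E\Lambda$ is asymptotic to $\kappa(\ell M)^{2/3}$ or to $(\ell V)^{1/2}$. Each is of order $T$.

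We use standard Gaussian concentration and comparison inequalities as given by Boucheron, Lugosi and Massart (2013).

### A.1 The upper bound

The first lemma is Maurey's sampling argument (Pisier, 1981), with the variance kept exactly as in Barron (1993). Bellec (2019) uses the same argument to bound local Gaussian widths.

**Lemma A.1.** *Fix $\nu\in\mathbb R^n$ and $1\le k\le p$. Let $\omega$ be the largest length of the projection of $\varepsilon$ onto a space spanned by $\nu$ and $k$ columns of $X$, and let $t=\omega/\sqrt k$. Then $(\mathrm Et^2)^{1/2}\le\sqrt{2\log(ep/k)}+3$, and for all $b$,*
$$
\varepsilon^T(Xb-\nu)\le\omega\|Xb-\nu\|+t\sqrt{\|b\|_1^2-\|Xb\|^2}.
$$

*Proof.* The inequality is immediate for $b=0$. Otherwise let $Z$ be the average of $k$ independent vectors, each equal to $\|b\|_1\operatorname{sgn}(b_j)x_j$ with probability $|b_j|/\|b\|_1$. Its mean is $Xb$, and its mean squared distance from $Xb$ is $(\|b\|_1^2-\|Xb\|^2)/k$. Average the inequality $\varepsilon^T(Z-\nu)\le\omega\|Xb-\nu\|+\omega\|Z-Xb\|$ over $Z$.

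The variable $\omega$ is a maximum of at most $(ep/k)^k$ functions of $\varepsilon$, each 1-Lipschitz with mean at most $\sqrt{k+1}$. Hence $\mathrm E\omega\le\sqrt{k+1}+\sqrt{2k\log(ep/k)}$ and $\operatorname{Var}\omega\le1$. ∎

Let $\mathcal A=-\mathrm{Ai}'/\mathrm{Ai}$ on $[0,\infty)$. There $\mathrm{Ai}$ is positive, $\mathrm{Ai}''(\zeta)=\zeta\mathrm{Ai}(\zeta)$, and $\mathcal A(\zeta)\sim\sqrt\zeta$ as $\zeta\to\infty$ (Olver et al., 2010, Chapter 9). It follows that
$$
\mathcal A'(\zeta)=\mathcal A(\zeta)^2-\zeta=\mathrm{Ai}(\zeta)^{-2}\int_\zeta^\infty\mathrm{Ai}^2>0 .
$$
In particular $\mathcal A\ge\mathcal A(0)=2^{-2/3}\kappa>1/2$.

**Lemma A.2.** *If $\eta\ge0$ and $F\in C^1[0,\infty)$ satisfies $F'\ge F^2-\zeta-\eta\zeta^2$, then $F(0)\le\mathcal A(0)+2\eta$.*

*Proof.* Put $\chi=\eta(\zeta^2+2\zeta+2)$, so that $\chi'=\chi-\eta\zeta^2$, and let $\phi=F-\mathcal A-\chi$. Wherever $\phi\ge0$,
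$$
\phi'\ge(\phi+\chi)(\phi+\chi+2\mathcal A)-\chi\ge\phi^2 .
$$
If $\phi(0)$ were positive, $\phi$ would become infinite in finite time. ∎

*Proof of Lemma 2.2.* For $s>0$, let $\hat\mu_s$ be the projection of $y$ onto $\{Xb:\|b\|_1\le s\}$, with error $h_s$ and residual $r_s$. Put $\lambda_s=\|X^Tr_s\|_\infty$. The projection property gives $r_s^T\hat\mu_s=s\lambda_s$. By (A.1), $\hat\mu_s$ is therefore a Lasso fit, and $\|h_s\|^2\ge\Lambda$. Define
$$
\Psi(s)=\varepsilon^Th_s-\tfrac12\|h_s\|^2=\tfrac12\|\varepsilon\|^2-\tfrac12\|r_s\|^2 .
$$
For all $s'$ we have $\Psi(s')-\Psi(s)\le r_s^T(\hat\mu_{s'}-\hat\mu_s)\le\lambda_s(s'-s)$. Since $\lambda_s$ is continuous in $s$, it follows that $\Psi'(s)=\lambda_s$. At $s=A$ the constraint set contains $\mu$, so
$$
\|h_A\|^2\le\varepsilon^Th_A,\qquad\text{and hence}\qquad\Psi(A)\ge\Lambda/2. \tag{A.2}
$$

Put $V_1=V+2|\mu^T\varepsilon|$. Since $\|\hat\mu_s\|^2\ge M^2+2\mu^T(\varepsilon-r_s)$ and $\mu^Tr_s\le A\lambda_s$, Lemma A.1 with $\nu=\mu$ gives, for $s\ge A$,
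$$
\Psi(s)+\tfrac12\|h_s\|^2-\omega\|h_s\|\le t\sqrt{V_1}+t\sqrt{s^2-A^2+2A\Psi'(s)}. \tag{A.3}
$$
We claim that almost surely
$$
\Lambda\le\omega\sqrt\Lambda+t\sqrt{V_1}+\kappa(t^2A)^{2/3}+2t^2. \tag{A.4}
$$
We may assume that $t>0$ and $\Lambda>\omega\sqrt\Lambda+t\sqrt{V_1}$. Define
$$
G(s)=\Psi(s)+\Lambda/2-\omega\sqrt\Lambda-t\sqrt{V_1}.
$$
This function is nondecreasing, and (A.2) gives $G(A)\ge\Lambda-\omega\sqrt\Lambda-t\sqrt{V_1}>0$. The function $x^2/2-\omega x$ increases for $x\ge\omega$, and $\|h_s\|\ge\sqrt\Lambda>\omega$. Thus (A.3) implies
$$
G(s)^2\le t^2\{s^2-A^2+2AG'(s)\}\qquad(s\ge A).
$$
Put $B=(2At^2)^{2/3}$ and $F(\zeta)=G(A+\sqrt B\,\zeta)/B$. The inequality becomes $F'\ge F^2-\zeta-(t^2/B)\zeta^2$. Lemma A.2 yields $G(A)\le\mathcal A(0)B+2t^2$, which proves (A.4).

Let $\bar t=\sqrt{2\log(ep/k)}+3$, and note that $\mathrm E|\mu^T\varepsilon|\le A$. By the Cauchy–Schwarz and Jensen inequalities,
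$$
\mathrm E\Lambda\le\bar t\sqrt{k\,\mathrm E\Lambda}+\kappa(\bar t^2A)^{2/3}+\bar t\sqrt{V+2A}+2\bar t^2. \tag{A.5}
$$
Solve for $\sqrt{\mathrm E\Lambda}$ and undo the scaling. ∎

*Proof of the upper bounds in Theorem 2.1.* Fix $\eta>0$ and take $k=\lceil\eta T/\ell\rceil$ in (A.5). Then $2\log(ep/k)=\ell+O(\log\ell)$, so $\bar t^2\sim\ell$ and $k\bar t^2\sim\eta T$. The last three terms of (A.5) sum to $\kappa(\ell M)^{2/3}+o(T)$ if $p_0=1$, and to $(\ell V)^{1/2}+o(T)$ if $p_0\ge2$. Let $n\to\infty$ and then $\eta\to0$. ∎

### A.2 Unfavorable designs

As in the example of Dalalyan, Hebiri and Lederer (2017), our predictors are perturbations of a common vector. We give them a shared offset in a further direction $e_0$, so that any weight placed on them appears in the loss. The next lemma supplies the perturbations.

**Lemma A.3.** *Fix $\eta\in(0,1)$, $K\ge1$ and a positive integer $N$. For large $n$ there exist:*

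- *a subspace $E$ of dimension $O(T)$ and a unit vector $e_0$, orthogonal to each other and to the columns of $X_0$;*
- *a set $\mathcal W$ of $\lfloor(p-p_0)/N\rfloor$ unit vectors in $E$, with pairwise inner products at most $\eta$ in absolute value.*

*They can be chosen so that the following hold with probability tending to one.*

*(i) For every $h$ with $\|h\|^2\le KT$, at least $T/\ell$ vectors $w\in\mathcal W$ satisfy $w^T(\varepsilon-h)\ge(1-\eta)\sqrt\ell$.*

*(ii) We have $\|P_E\varepsilon\|^2\le2\dim E$ and $\|P_1\varepsilon\|\le T^{1/4}$, where $P_E$ projects onto $E$ and $P_1$ onto the span of $e_0$ and the columns of $X_0$.*

*Proof.* Let $E$ be the sum of $k=\lceil(2+8K/\eta^2)T/\ell\rceil$ orthogonal blocks, each of dimension $\lceil C_\eta\ell\rceil$. There is room for $E$ and $e_0$ because $T=o(n)$. Divide the vectors as evenly as possible among the blocks. The number $Q$ in a block satisfies $2\log Q\sim\ell$. For a large enough constant $C_\eta$, Hoeffding's inequality applied to normalized random sign vectors shows that they can be chosen with pairwise inner products at most $\eta/4$ in absolute value.

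By the Sudakov–Fernique inequality, the maximum of $w^T\varepsilon$ in a block has mean at least $(1-\eta/4-o(1))\sqrt\ell$. Its variance is at most one, so it exceeds $(1-\eta/2)\sqrt\ell$ with probability tending to one. By Markov's inequality, this happens in at least $k/2$ blocks with probability tending to one.

If $\|h\|^2\le KT$, then $h$ has length greater than $\eta\sqrt\ell/2$ in at most $4KT/(\eta^2\ell)$ blocks. Removing these blocks leaves at least $T/\ell$, which proves (i). Part (ii) holds because $\dim E$ and $T$ tend to infinity while $p_0$ is fixed. ∎

For the rest of Appendix A and in Appendix B, we work on this event and put $t=(1-\eta)\sqrt\ell$. The constant $K$ is taken large enough to cover the errors considered. All $O$ and $o$ terms are uniform over the event and over the fits considered.

*Proof of Theorem 2.3 and of the lower bound in Theorem 2.1(b).* Let $b$ be a solution for a symmetric convex penalty. Then $\xi=X^Tr$ is a subgradient of the penalty at $b$, so $\xi^Tb'\le\xi^Tb$ for every signed permutation $b'$ of $b$. Therefore
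$$
\xi_jb_j\ge0\ \text{ for all }j,\qquad|\xi_i|>|\xi_j|\ \text{ implies }\ |b_i|\ge|b_j|. \tag{A.6}
$$
Conversely, (A.6) makes $b$ a solution for the sorted $\ell_1$ penalty with weights $|\xi_j|$. So $L_p^{\rm sym}$ is a semialgebraic, and hence measurable, function of $y$.

Define $D$ and $d>0$ by
$$
D=0,\quad d^2=(1-\eta)t\sqrt V\quad(p_0\ge2);\qquad D=d,\quad d^3=(1-\eta)^2t^2M\quad(p_0=1).
$$
Take $N=1$ in Lemma A.3 and use the superfluous columns
$$
z_w=\{(1-D/A)\mu+aw+de_0\}/A,\qquad w\in\mathcal W,
$$
where $a>0$ gives unit length. Then $a^2\sim V$ in the first case and $a^2\sim2Md$ in the second. In both cases $d^2$ and $at$ are of order $T$, and
$$
d\sqrt{D^2+d^2}=(1-\eta+o(1))\,at. \tag{A.7}
$$

Suppose that $b$ satisfies (A.6) and $\|h\|\le(1-\eta)d$. Let $\pi$ be the sum of the superfluous coefficients divided by $A$. Since $e_0^Th=\pi d$, we have $|\pi|\le1-\eta$. Projecting $h$ onto the true predictors gives
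$$
b_j=\{1-\pi(1-D/A)\}\theta_j+O(\sqrt T)\qquad(j\le p_0).
$$
These coefficients thus have the correct signs, and $|b_j|\ge c_0A$ for a constant $c_0>0$. By (A.6),
$$
\mu^Tr=\sum_{j\le p_0}|\theta_j||\xi_j|\ge A\min_{j\le p_0}|\xi_j|\ge0 .
$$
Also $\|P_1r\|\le d$ for large $n$. For each of the $T/\ell$ or more vectors $w$ with $w^Tr\ge t$, (A.7) gives
$$
Az_w^Tr\ge\mu^Tr+at-d\sqrt{D^2+d^2}\ge\mu^Tr+\eta at/2 .
$$
Each such column has a larger $|\xi_j|$ than some true predictor, so its coefficient is at least $c_0A$. Summing the nonnegative terms $\xi_jb_j$,
$$
\mu^Tr+h^Tr=\xi^Tb\ge c_0(T/\ell)(\mu^Tr+\eta at/2).
$$
On the other hand, $h^Tr\le h^T\varepsilon=O(T)$ by Lemma A.3(ii). Since $T/\ell\to\infty$, this is a contradiction.

Every symmetric convex penalty therefore has $\|h\|^2>(1-\eta)^2d^2$ on the event. Letting $\eta\to0$ gives the lower bound $(\ell V)^{1/2}$ for $p_0\ge2$ and $(\ell M)^{2/3}$ for $p_0=1$. Comparison with the upper bounds finishes the proof. ∎

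*Proof of Theorem 2.4.* Let $u_0=X_0\Sigma^{-1}\operatorname{sgn}(\theta)$, so that $X_0^Tu_0=\operatorname{sgn}(\theta)$ and $\|u_0\|=1/R_0$. By (A.1), a Lasso solution whose first $p_0$ coefficients have the correct signs satisfies $P_0r=\lambda u_0$.

*Upper bound in (a).* This is a cone argument of the kind used by März et al. (2020). Put $H=\sqrt{1-R^2}/(R_0-R)$, which is increasing in $R$, and let $\varrho_j=\|P_0x_j\|\le R$ for $j>p_0$. Consider the fit $\hat\mu_A=Xb$, where $\|b\|_1\le A$. Since $u_0^T\mu=A$,
$$
\sum_{j>p_0}|b_j|(R_0-\varrho_j)\le-R_0u_0^Th\le\|h\|,\qquad\text{so}\qquad\sum_{j>p_0}|b_j|\sqrt{1-\varrho_j^2}\le H\|h\|.
$$
Let $Z$ be the largest absolute inner product of $\varepsilon$ with the normalized vectors $(I-P_0)x_j$, $j>p_0$. Then (A.2) gives $\|h\|\le\|P_0\varepsilon\|+HZ$. The bound follows because $\mathrm EZ^2\le2\log p+2$.

*Lower bound in (a).* Apply Lemma A.3 with $\alpha=0$, $N=2$ and $K>H^2$. Use the columns
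$$
z_w=RR_0u_0+\sqrt{1-R^2}\,w,\qquad w\in\pm\mathcal W .
$$
Suppose that a Lasso fit has $\|h\|^2\le K\ell$, and put $t'=\max_{w\in\pm\mathcal W}w^Tr\ge t$. Both signs of $w$ are available, so (A.1) forces $\operatorname{sgn}(b_j)w^Tr=t'$ for every active superfluous column. Hence
$$
t'\sqrt{1-R^2}\sum_{j>p_0}|b_j|=r^TP_Eh\le\varepsilon^TP_Eh=O(\ell).
$$
It follows that $b_j=\theta_j+O(\sqrt\ell)$ for $j\le p_0$, so these signs are correct. Now (A.1) gives $\lambda\ge\lambda R/R_0+t\sqrt{1-R^2}$, that is, $\|P_0r\|=\lambda/R_0\ge Ht$. Thus $\|h\|\ge Ht-o(\sqrt\ell)$. Let $\eta\to0$.

*Part (b).* The columns used for Theorem 2.1(b) have multiple correlation $M/A=R_1$, which proves the second claim. For the first, put $B=c_0\sqrt n$ and $d^2=(1-\eta)tB\sqrt{1-R_0^2}$. Use the unit columns
$$
z_w=(BR_0^2u_0+aw+de_0)/B,\qquad w\in\mathcal W .
$$
They have multiple correlation $R_0$, and $a\sim B\sqrt{1-R_0^2}$.

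If a Lasso fit has $\|h\|\le d$, then its superfluous coefficients sum to at most $B$ in absolute value. For a small enough constant $c_0$, the true coefficients then have the correct signs. For a vector $w$ with $w^Tr\ge t$,
$$
Bz_w^Tr\ge\lambda B+at-d(d+T^{1/4})>\lambda B,
$$
contrary to (A.1). Hence $\Lambda>d^2$, which is of order $T$. ∎

## Appendix B: Deterioration with One True Predictor

The design above gives the constant one when $p_0=1$. To reach $\kappa$, we use proxies at many angles, chosen to make the differential inequality of Appendix A.1 nearly an equality.

Fix $0<\kappa_0<\kappa_1<\kappa$, and note that $\kappa_1^3<2$. Let $g$ solve
$$
g'=g^2/2-\zeta,\qquad g(0)=\kappa_1,
$$
and put
$$
g_\zeta=g(\zeta),\qquad f_\zeta=g'(\zeta),\qquad D_\zeta=g_\zeta^2/2=\zeta+f_\zeta,\qquad d_\zeta=\sqrt{\kappa_1-f_\zeta^2}.
$$
We call $\zeta$ a *type*. We add a lowest type $*$, with $g_*=D_*=d_*=0$, to represent the true predictor. The *score* of type $i$ at a point $(f,q)$ is
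$$
S_i(f,q)=g_i-fD_i-qd_i .
$$

**Lemma B.1.** *The function $f_\zeta$ decreases strictly to zero at a finite point $\zeta_1$. On $[0,\zeta_1]$ the functions $g$, $D$ and $d$ are positive and strictly increasing. Moreover,*
$$
S_0(f,q)\ge\kappa_1-\sqrt{\kappa_1(f^2+q^2)}, \tag{B.1}
$$
*and for $\zeta\in[0,\zeta_1]$ and every lower type $i$, including $*$,*
$$
S_i(f_\zeta,d_\zeta)\le S_\zeta(f_\zeta,d_\zeta). \tag{B.2}
$$

*Proof.* The function $\bar g(\zeta)=2^{2/3}\mathcal A(2^{-1/3}\zeta)$ solves the same equation and starts at $\kappa$. As long as $g'>0$, we have $\kappa_1\le g<\bar g$ and $(\bar g-g)'\ge\kappa_1(\bar g-g)$. Since $\bar g$ grows only like $\sqrt\zeta$, the derivative $g'$ has a first zero $\zeta_1$.

The function $g''=gg'-1$ is negative at $0$ and at $\zeta_1$. If it had a last zero between them, then $g'''=(g')^2>0$ there, which would force a later zero. Thus $g''<0$ on $[0,\zeta_1]$. This gives the monotonicity statements, together with $f_\zeta\le\kappa_1^2/2$ and $d_\zeta^2\ge\kappa_1-\kappa_1^4/4\ge\kappa_1/2$.

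Since $D_0=f_0$, we have $D_0^2+d_0^2=\kappa_1$, and (B.1) is the Cauchy–Schwarz inequality.

For (B.2), let $0\le i\le\zeta$. Differentiating the definitions gives
$$
g_i'=f_iD_i'+d_id_i',\qquad D_i'=g_if_i,\qquad0\le d_i'=f_i(1-g_if_i)/d_i\le f_i/d_i .
$$
Also $d_\zeta-d_i=(f_i^2-f_\zeta^2)/(d_\zeta+d_i)\le(f_i-f_\zeta)f_i/d_i$. Therefore
$$
\frac{\partial}{\partial i}S_i(f_\zeta,d_\zeta)=(f_i-f_\zeta)D_i'-(d_\zeta-d_i)d_i'\ge(f_i-f_\zeta)f_i\left(g_i-\frac{f_i}{d_i^2}\right)\ge0,
$$
because $f_i/d_i^2\le\kappa_1\le g_i$. Finally $S_*=0\le S_0(f_\zeta,d_\zeta)$ by (B.1). ∎

*Proof of the lower bound in Theorem 2.1(a).* We may assume $\mu=Mx_1$. Put
$$
u=(t^2M)^{1/3},\qquad\gamma=\sqrt{\kappa_1}-\sqrt{\kappa_0},\qquad\delta=\gamma^2/(2D_{\zeta_1}).
$$
Then $u^2$ is of order $T$, and $u=o(M)$. Choose a finite grid of types in $[0,\zeta_1]$, independent of $n$ and containing both endpoints, on which consecutive values of $f_\zeta$ differ by at most $\delta$. Apply Lemma A.3 with $N$ equal to twice the size of the grid.

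For each grid type $i$ and each $w\in\pm\mathcal W$, include the column
$$
z_{i,w}=\{m_ix_1+(u^2g_i/t)\,w+ud_ie_0\}/M,
$$
where $m_i>0$ gives unit length. Since $u^4g_i^2/(2t^2M)=uD_i$, we have $m_i=M-uD_i+o(u)$. The same formula gives $x_1$ for the type $*$, with $m_*=M$.

Suppose that a Lasso fit has $\|h\|^2\le\kappa_0u^2$. Define
$$
f=x_1^Tr/u,\qquad q=-e_0^Tr/u,\qquad\vartheta=\max_{w\in\pm\mathcal W}w^Tr/t,\qquad c_i=m_if/u-qd_i .
$$
By Lemma A.3, $\vartheta\ge1$ and $f^2+q^2\le\kappa_0+o(1)$. Also
$$
Mz_{i,w}^Tr=u^2(c_i+g_i\,w^Tr/t),\qquad c_i-c_j=-f(D_i-D_j)-q(d_i-d_j)+o(1).
$$
Call a type *active* if one of its columns has a nonzero coefficient. By (A.1), an active type maximizes $\vartheta g_i+|c_i|$. Furthermore, a positive coefficient requires $c_i\ge0$ and a negative one requires $c_i\le0$.

Let $\pi_i$ be the sum of the coefficients of type $i$, divided by $M$. The components of the fit along $x_1$ and $e_0$ give
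$$
\sum_i\pi_im_i=M+O(u),\qquad\sum_i\pi_id_i=q+o(1). \tag{B.3}
$$
In particular, some coefficient is positive.

**Case 1: some coefficient is negative.** Then one $c_i$ is nonnegative and one is nonpositive, so $f=o(1)$. At $\zeta_1$, inequality (B.2) reads $g_{\zeta_1}-g_i\ge\sqrt{\kappa_1}(d_{\zeta_1}-d_i)$. For every other type $i$ in the design and large $n$,
$$
\vartheta(g_{\zeta_1}-g_i)-|c_{\zeta_1}-c_i|\ge\gamma(d_{\zeta_1}-d_i)-o(1)>0 .
$$
Only the type $\zeta_1$ can therefore be active. Now (B.3) gives $q=\sqrt{\kappa_1}+o(1)$, which contradicts $q^2\le\kappa_0+o(1)$.

**Case 2: no coefficient is negative.** Then $\pi_i\ge0$ and $\sum_i\pi_i=1+o(1)$. An active type $i$ has $c_i\ge0$, so it maximizes $\vartheta g_i+c_i$. Since $\vartheta\ge1$ and $g$ is increasing,
$$
S_j(f,q)-S_i(f,q)\le o(1)\qquad\text{for every higher grid type }j. \tag{B.4}
$$
By (B.1), $S_0(f,q)\ge\gamma\sqrt{\kappa_1}-o(1)$, so the type $*$ is not active.

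Let $\zeta$ be the lowest grid type with $f_\zeta\le\max(f,0)$. Then
$$
d_\zeta\ge\sqrt{\kappa_1-f^2}\ge q+\gamma-o(1).
$$
If a lower grid type $i$ is active, then $\zeta>0$ and $f-f_\zeta\le\delta$. In that case (B.2) and (B.4) give
$$
o(1)\ge(f_\zeta-f)(D_\zeta-D_i)+(d_\zeta-q)(d_\zeta-d_i)\ge-\gamma^2/2+\gamma(d_\zeta-d_i)-o(1),
$$
so $d_i\ge d_\zeta-\gamma/2-o(1)$. Every active type thus has $d_i\ge q+\gamma/2-o(1)$, which contradicts (B.3).

Hence $\Lambda>\kappa_0\{(1-\eta)^2\ell M\}^{2/3}$ with probability tending to one. Let $\eta\to0$ and $\kappa_0\to\kappa$. ∎

## Appendix C: Finite-Sample Bounds

In the rescaled units, write $V(b)=\|b\|_1^2-\|X_0b\|^2$ and
$$
U(\ell)=\min_b\left\{\|X_0b-\mu\|^2+\sqrt{\ell V(b)}+(\ell\|X_0b\|)^{2/3}\right\}.
$$
Put $\ell_*=\log(ep/\rho_*)\ge1$. Then $\rho_*\le U(\ell_*)\le M^2$. By continuity, $\rho_*=U(\ell_*)$ unless $\rho_*=\min(n,p)$. In this appendix $C$ denotes a universal constant that may change from line to line.

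*Proof of the upper bound in Theorem 2.5.* If $\rho_*=\min(n,p)$, take $\lambda=0$. Otherwise let $b$ attain $U(\ell_*)=\rho_*$, and put $\nu=X_0b$.

Suppose first that $\rho_*<\ell_*$. Then $\|\nu\|^2<\ell_*$, so $\|\nu\|^2\le(\ell_*\|\nu\|)^{2/3}$. The zero fit therefore has squared error $M^2\le2\rho_*$.

Now suppose that $\rho_*\ge\ell_*$. Apply Lemma A.1 with $k=\lceil\rho_*/\ell_*\rceil$, so that $\mathrm Et^2\le C\ell_*$ and $\mathrm E\omega^2\le C\rho_*$. Let $\Delta=\hat\mu_s-\nu$ with $s=\|b\|_1$. The projection property and Lemma A.1 give
$$
\|\Delta\|^2\le(\varepsilon+\mu-\nu)^T\Delta\le(\omega+\|\mu-\nu\|)\|\Delta\|+t\sqrt{V(b)+2\|\nu\|\|\Delta\|}.
$$
Consequently
$$
\Lambda\le2\|\Delta\|^2+2\|\mu-\nu\|^2\le C\left\{\omega^2+\|\mu-\nu\|^2+t\sqrt{V(b)}+(t^2\|\nu\|)^{2/3}\right\}.
$$
The expectation of the right side is at most $C\rho_*$. ∎

*Proof of the lower bound in Theorem 2.5.* Put $\rho=c_1\rho_*$ for a small universal constant $c_1<1/4$. We may assume that $\rho\ge p_0$, since otherwise the bound with $c=c_1/2$ is negative. We construct a design on which $\Pr(\Lambda>\rho)\ge1/2$.

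Let $m=\lfloor\min(\ell_*,\rho)\rfloor$ and $k=\lceil100\rho/m\rceil$. Choose $km+1$ orthonormal vectors orthogonal to the columns of $X_0$. Call one of them $e_0$, and divide the others into $k$ blocks of size $m$. Let $\mathcal W$ consist of the vectors that are supported on one block and have coordinates $\pm m^{-1/2}$ there. Put $a=56\rho/\sqrt m$ and $d=2\sqrt\rho$, and use the columns
$$
z_w=(\mu+aw+de_0)/B,\qquad B^2=M^2+a^2+d^2,\qquad w\in\mathcal W .
$$
This takes at most $103\rho$ dimensions and $k2^m\le101\rho e^{\ell_*}=101ec_1p$ superfluous columns. It is therefore possible for small $c_1$.

By the Chebyshev and Markov inequalities, two events hold together with probability at least $1/2$. The $km$ block coordinates of $\varepsilon$ have absolute sum at least $0.6km$, and $\|P_1\varepsilon\|^2\le8\rho$, where $P_1$ projects onto the span of $e_0$ and the columns of $X_0$.

Suppose that both hold and that a Lasso fit has $\|h\|^2\le\rho$. Then $\|P_1r\|\le4\sqrt\rho$. The block coordinates of $r$ have absolute sum at least $0.6km-\sqrt{km\rho}\ge km/2$, so some $w\in\mathcal W$ has $w^Tr\ge\sqrt m/2$.

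Let $\pi$ be the sum of the superfluous coefficients divided by $B$. The component of $h$ along $e_0$ shows that $|\pi|\le1/2$. Let $b$ be the vector of the first $p_0$ coefficients divided by $1-\pi$. Then $\|X_0b-\mu\|\le2\sqrt\rho<M$, so $b\ne0$ and $\lambda\le\|P_1r\|\le4\sqrt\rho$. Apply (A.1) first to the true predictors and then to $z_w$:
$$
\lambda\|b\|_1=r^TX_0b\le r^T\mu+8\rho\le(\lambda B-28\rho+8\rho)+8\rho=\lambda B-12\rho .
$$
It follows that
$$
M-2\sqrt\rho\le\|X_0b\|\le\|b\|_1\le B-3\sqrt\rho .
$$
In particular $B-M\ge\sqrt\rho$. Since $B^2-M^2=a^2+d^2\le C\rho^2/m$, we obtain
$$
mM\le C\rho^{3/2},\qquad V(b)\le(B-2\sqrt\rho)^2-(M-2\sqrt\rho)^2\le C\rho^2/m .
$$
Because $\|X_0b\|\le2M$, these bounds give $U(m)\le C\rho$.

If $\ell_*\le\rho$, then $m\ge\ell_*/2$, and $\rho_*\le U(\ell_*)\le2U(m)\le C\rho$. If $\ell_*>\rho$, then $m\ge\rho/2$, and $\rho_*\le M^2\le C\rho$. Both conclusions contradict $\rho=c_1\rho_*$ when $c_1$ is small enough. ∎

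## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* **25** 3016–3040.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37** 1705–1732.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* **37** 2145–2177.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552–581.

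Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Flynn, C. J., Hurvich, C. M. and Simonoff, J. S. (2017). On the sensitivity of the Lasso to the number of predictor variables. *Statist. Sci.* **32** 88–105. arXiv:1403.4544.

März, M., Boyer, C., Kahn, J. and Weiss, P. (2020). Sampling rates for $\ell^1$-synthesis. arXiv:2004.07175.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions.* Cambridge Univ. Press.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57** 6976–6994.

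Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* **39** 731–771.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

van de Geer, S. (2018). On tight bounds for the Lasso. arXiv:1804.00989.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541–2563.
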